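# Scaling Laws for LipKANs: What a Lip Layer Costs and When Depth Cannot Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

LipKANs pass every basis function of a Kolmogorov-Arnold Network (KAN) through a fixed 1-Lipschitz map, in order to lower a bound on the estimation error. We ask what this does to the approximation error as the basis size $G$ grows. Our main theorem applies to every basis. If the first hidden layer has width $m$ smaller than the input dimension $d$, then no later layers can improve the order of uniform approximation of an additive target beyond that of a single edge. If $m=o(\sqrt d)$, they cannot even improve the leading constant. We then compute the single-edge error. With cubic B-splines and a tanh or sigmoid layer, the error on $x_1+\dots+x_d$ does not tend to zero. With Chebyshev polynomials it is $G^{-\alpha+o(1)}$, where $\alpha$ is set by the zeros of a Dirichlet series. The exponent is about $2.2$ for tanh, about $3.45$ for sigmoid, and below $1/2$ for ReLU. The condition $m<d$ is sharp. We also construct Lip layers arbitrarily close to tanh that reproduce polynomials exactly.

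## 1 Introduction

A main attraction of KANs is their scaling law. If a target is a KAN with smooth edges, cubic splines on a grid of size $G$ approximate it with error $O(G^{-4})$ at a fixed architecture [Liu et al., 2025]. Li et al. [2025] bound the estimation error of KANs by a *Lipschitz complexity*. To reduce it they propose LipKANs, in which each basis function $\sigma$ becomes $\ell\circ\sigma$ and the *Lip layer* $\ell$ is tanh, sigmoid or ReLU. They report from experiments that expressive power is retained. We ask:

*Does the scaling law survive the Lip layer? If it fails on a single edge, can depth restore it?*

The second question is the harder one. Later layers might undo a distortion made by the first, and several neurons might together encode what none of them can approximate. Parameter counting cannot exclude this, since it gives nothing for one fixed target and later layers of unlimited size.

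We answer both questions when the first hidden layer is narrower than the input. This is the regime of the image experiments of Li et al., where $m=64$ and $d\ge784$. Our method finds two inputs that have identical first-layer outputs and different target values.

**Contributions.**

- **A bound for all depths.** For $m<d$, the network error on $\sum_jf(x_j)$ equals $d$ times the single-edge error on $f$, up to a factor depending only on $m$ (Theorem 4.3). The ratio tends to one when $m=o(\sqrt d)$.
- **Exact scaling laws.** We find the limiting edge error for B-splines (Theorem 4.4) and the convergence exponent for Chebyshev polynomials (Theorem 4.5). We evaluate both for the three proposed Lip layers (Corollary 6.1).
- **Repairs.** For Chebyshev LipKANs with tanh or sigmoid, width $d$ restores exponential convergence. So does an arbitrarily small $C^1$ perturbation of the layer, although no smooth nonlinear layer with positive exponent achieves this (Section 5).

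## 2 Related works

### 2.1 Approximation by KANs and by narrow networks

Liu et al. [2025] and Tankman [2026] prove upper bounds under grid refinement. Ismailov [2026] characterizes universality of KANs, and Ni et al. [2026] obtain lower bounds on parameter counts from VC dimension. Zhang and Zhou [2024] and Li et al. [2025] treat estimation error.

Narrow layers are known to prevent universality. Johnson [2019] proves this for MLPs, and Wagstaff et al. [2022] prove it for sum-pooling networks with latent dimension below $d$. These are the closest results to Theorem 4.3 that we know. They exhibit targets that the architecture cannot express. Our targets are expressed exactly by a single neuron with suitable edges, and the theorem measures the effect of restricting those edges.

### 2.2 Shift and dilation systems

Lip layers on B-splines generate shift-invariant spaces. It is classical that convergence in such spaces is tied to a partition of unity [Strang and Fix, 1973], and that errors saturate without one [Maz'ya and Schmidt, 2007]. Theorem 4.4 is an exact uniform-norm form of this fact.

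Lip layers on Chebyshev polynomials generate dilation systems. Their link to Dirichlet series goes back to Wintner and Beurling, and was developed by Hedenmalm et al. [1997]. See Nikolski [2026] for a survey, Boulton and Evans [2026] for Sobolev bases, and Boulton and Lord [2011] for approximation by $q$-sine functions. Theorem 4.5 uses this link to obtain matching rates for a fixed target along all large $G$.

## 3 Notations and Preliminaries

Let $I=[-1,1]$, $\operatorname{osc}g=\sup g-\inf g$, and $t_+=\max(t,0)$. The Chebyshev polynomials $T_k(\cos\theta)=\cos k\theta$ satisfy $T_n\circ T_k=T_{nk}$ and $|T_n'|\le n^2$ on $I$.

**Dirichlet convolution.** Put $(a*w)_n=\sum_{kl=n}a_lw_k$, with unit $e_1=(1,0,\dots)$. For $r\ge0$, the sequences with
$$\|a\|_{(r)}=\sum_{n\ge1}|a_n|n^r<\infty$$
form a Banach algebra $\mathcal A_r$ under $*$.

## 4 Approximation Analysis

We first reduce deep networks to single edges, and then compute the edge errors. Proofs are in Appendix B.

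### 4.1 Reformulation of LipKANs

**Definition 4.1.** The *edge space* of a basis family $\Sigma$ and a Lip layer $\ell$ is
$$V=\operatorname{span}\bigl(\{1\}\cup\{\ell\circ\sigma:\sigma\in\Sigma\}\bigr).$$
A LipKAN of shape $[d,m,\dots,1]$ is a composition of layers $z\mapsto(\sum_jv_{ij}(z_j))_i$ of these widths, with all $v_{ij}\in V$. For $f\in C(I)$ and a given shape, the *edge error* and the *network error* are
$$E(f,V)=\inf_{v\in V}\max_I|f-v|,\qquad
\mathcal E(f,V)=\inf_F\max_{x\in I^d}\Bigl|F(x)-\sum_{j=1}^df(x_j)\Bigr|,$$
where $F$ ranges over LipKANs of that shape.

This is Eq. (7) of Li et al. [2025] with biases allowed, which only strengthens lower bounds. The weights are unrestricted. Ordinary KANs are the case $\ell(t)=t$.

### 4.2 Assumptions

**Assumption 1.** The functions in $V$ are Lipschitz on $I$, and not all are constant there.

**Assumption 2.** The first layer has width $1\le m<d$.

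### 4.3 Approximation Bounds for LipKANs

Every LipKAN has the form $\Psi\circ U$, where $U(x)=\sum_ju_j(x_j)$ and $u_j:I\to\mathbb R^m$. We assume nothing about $\Psi$. For continuous curves $u_j$ and continuous scalar functions $f_j$, define
$$\Omega=\max\Bigl\{\sum_j\bigl(f_j(x_j)-f_j(x_j')\bigr):U(x)=U(x')\Bigr\},\qquad
\delta=\min_j\inf_{\xi\in\mathbb R^m}\tfrac12\operatorname{osc}(f_j-\xi\cdot u_j).$$
Thus $\Omega$ measures what no decoder can recover, and $\delta$ measures what affine decoders miss on one coordinate. Two lemmas compare them.

**Lemma 4.1.** If $d=m+1$, then $\Omega\ge2(2em)^{-m}\delta$.

**Lemma 4.2.** If $d>(m+1)^2$, then $\Omega\ge2(\sqrt d-m-1)^2\delta$.

The difficulty is that the curves may oscillate arbitrarily and have very different sizes. Both proofs use a fixed point to shorten the dominant curves. The first then compares two estimates of a volume. The second rounds a convex combination of chords to an exact sum of chords.

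**Theorem 4.3 (Bounds at Every Depth).** Under Assumptions 1 and 2, for every $f\in C(I)$ and every shape $[d,m,\dots,1]$,
$$\max\Bigl\{\Bigl\lfloor\frac d{m+1}\Bigr\rfloor(2em)^{-m},\ (\sqrt d-m-1)_+^2\Bigr\}\,E(f,V)\ \le\ \mathcal E(f,V)\ \le\ d\,E(f,V).$$
The lower bound holds even if the layers after the first are replaced by an arbitrary function.

**Remark on ordinary KANs.** On a cell of length $2/G$, no cubic approximates $x^4$ with error below $G^{-4}/8$. So when $m<d$, the order $G^{-4}$ of Liu et al. [2025] cannot be improved for $\sum_jx_j^4$, even if the depth grows with $G$.

**B-splines.** Let $B$ be the cardinal B-spline of degree $p\ge1$, supported on $[0,p+1]$. Let $h=2/G$, and let $V_G$ be the edge space of the family $B((x+1)/h-k)$, $-p\le k<G$. Put
$$\phi=\ell\circ B-\ell(0),\qquad \Pi(t)=\sum_{k\in\mathbb Z}\phi(t-k).$$

**Theorem 4.4 (B-Spline Edges).** If $\ell$ is nondecreasing and $\phi\not\equiv0$, then for every $f\in C(I)$,
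$$\lim_{G\to\infty}E(f,V_G)=\rho(\ell)\,\frac{\operatorname{osc}f}2,\qquad
\rho(\ell)=\frac{\max\Pi-\min\Pi}{\max\Pi+\min\Pi}.$$

**Chebyshev polynomials.** Now let $V_G$ be the edge space of $T_1,\dots,T_G$. Write $\ell=a_0+\sum_{n\ge1}a_nT_n$ on $I$, and suppose $a_1\ne0$. For $w\in\mathcal A_0$,
$$\sum_kw_k(\ell\circ T_k-a_0)=\sum_n(a*w)_nT_n.\tag{1}$$
Let $\bar r=\sup\{r:a\in\mathcal A_r\}$. Since $\ell$ is Lipschitz, $\sum n^2a_n^2<\infty$, and so $\bar r\ge1/2$.

**Definition 4.2 (Lip Exponent).** With $D(s)=\sum_{n\ge1}a_nn^{-s}$, put
$$\alpha(\ell)=\sup\{r<\bar r:\ D(s)\ne0\text{ whenever }\operatorname{Re}s>-r\}.$$

**Theorem 4.5 (Chebyshev Edges).** If $0<\alpha(\ell)<\bar r$, then $E(f,V_G)\le G^{-\alpha(\ell)+o(1)}$ for every $f\in C^\infty(I)$. For the identity function,
$$E(x,V_G)=G^{-\alpha(\ell)+o(1)}.$$

**Remark on Fourier bases.** Suppose $\ell-\ell(0)$ is odd. On a full period, the features $\ell(\cos kx)$ and $\ell(\sin kx)$ give the same edge error for the target $\cos x$. This follows by taking even parts.

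## 5 Restoring the Scaling Law

This section concerns the Chebyshev family. The first repair is to widen the first layer.

**Proposition 5.1.** Let $\ell$ be tanh or sigmoid, and let $f$ be real analytic on $I$. For the shape $[d,d,1]$ we have $\mathcal E(f,V_G)\le Cde^{-cG}$, where $C,c>0$ depend only on $f$ and $\ell$.

So Assumption 2 is sharp. For the sum of the inputs, first-layer width $d-1$ gives a polynomial rate at every depth, while width $d$ gives an exponential rate at depth two.

The second repair is to change the layer. Smoothness turns out to be an obstacle.

**Proposition 5.2.** Let $\ell\in C^\infty(I)$ with $\alpha(\ell)>0$. If $E(x,V_G)=O(e^{-cG^\gamma})$ for some $c,\gamma>0$, then $\ell$ is affine on $I$.

**Proposition 5.3 (Reproducing Lip Layers).** Let $\ell$ be 1-Lipschitz with $\alpha(\ell)>2$. For all large $N$ there are 1-Lipschitz layers $\ell_N$, converging to $\ell$ in $C^1(I)$, whose edge spaces $V_G$ contain all polynomials on $I$ of degree at most $G/N$.

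This applies to tanh and sigmoid, as the next section shows. Each $\ell_N$ is a Lip layer in the sense of Li et al., and it gives exponential convergence for analytic edges.

## 6 Evaluation for tanh, Sigmoid and ReLU

We evaluate the theorems on $x_1+\dots+x_d$, which an ordinary KAN represents exactly.

**Corollary 6.1.** Fix $m<d$. As $G\to\infty$, the network error on this target is as follows, however the depth and the later widths vary with $G$.

| Lip layer | Cubic B-splines | Chebyshev polynomials |
|---|---|---|
| none | $0$ | $0$ |
| tanh | $\Theta(1)$, with $\rho>0.0106$ | $G^{-\alpha+o(1)}$, with $2.20<\alpha<2.23$ |
| sigmoid | $\Theta(1)$, with $\rho>0.0033$ | $G^{-\alpha+o(1)}$, with $3.44<\alpha<3.46$ |
| ReLU | $0$ | $G^{-\alpha+o(1)}$, with $0.3<\alpha<0.5$ |

ReLU leaves B-splines unchanged because they are nonnegative. In the other five cases with a Lip layer, the rate is slower than $G^{-4}$.

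For a concrete instance, take $m=64$ and $d=27648$, the size of an STL-10 image. The lower bound in Theorem 4.3 then exceeds $0.37\,dE(f,V)$. On all sufficiently fine grids, every cubic-spline LipKAN with tanh therefore misses the mean of its inputs by more than $0.0039$ somewhere on $I^d$.

## 7 Conclusion

Behind a first layer narrower than the input, the approximation order for additive targets is that of a single edge. The Lip layers of Li et al. change this order: tanh and sigmoid create an error floor for cubic B-splines, and all three impose a finite exponent for Chebyshev polynomials. For tanh and sigmoid, the Chebyshev loss can be removed by a wider first layer or by a small change of the Lip layer.

# Supplementary Material

## A Auxiliary Lemmas

We use standard facts on mixed volumes. For compact convex $K_i\subset\mathbb R^m$ and $\lambda_i\ge0$, the volume $\operatorname{vol}(\sum\lambda_iK_i)$ is a homogeneous polynomial of degree $m$. Its coefficients are nonnegative and continuous in the bodies. The coefficient of $\lambda_1\cdots\lambda_m$ is monotone and Minkowski additive in each of $K_1,\dots,K_m$. For segments $[-v_i,v_i]$ it equals $2^m|\det(v_i)|$.

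**Lemma A.1** [Gurvits, 2009]. Let $L_1,\dots,L_n\subset\mathbb R^n$ be compact and convex, and let $Q(\lambda)=\operatorname{vol}(\sum\lambda_iL_i)$. The coefficient of $\lambda_1\cdots\lambda_n$ in $Q$ is at least
$$\frac{n!}{n^n}\inf_{\lambda>0}\frac{Q(\lambda)}{\lambda_1\cdots\lambda_n}.$$

**Lemma A.2 (Balancing).** Let $\tau:[0,1]^d\to\mathbb R^d$ be continuous, with $\tau_i(t)=0$ whenever $t_i=0$. For each $\eta>0$ there is $t$ such that $\tau_i(t)\le\eta$ for all $i$, with equality whenever $t_i<1$.

*Proof.* Take a Brouwer fixed point of the map that replaces each $t_i$ by $t_i+\eta-\tau_i(t)$, clipped to $[0,1]$. If $\tau_i>\eta$, then $t_i=0$, which is impossible. If $\tau_i<\eta$, then $t_i=1$. ∎

The next lemma uses a lattice-covering idea from the study of sums of continua; see Banakh et al. [2019].

**Lemma A.3.** Let $\gamma_1,\dots,\gamma_n:[0,1]\to\mathbb R^n$ be continuous, and let $W$ have columns $w_i=\gamma_i(1)-\gamma_i(0)$. Then $S=\sum_i\gamma_i([0,1])$ has volume at least $|\det W|$.

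*Proof.* Assume $W$ is invertible. Extend the curves by $\gamma_i(t+1)=\gamma_i(t)+w_i$. Then $\sum_i\gamma_i(x_i)=Wx+g(x)$, with $g$ bounded and continuous. For each $y$, the map $x\mapsto W^{-1}(y-g(x))$ has a fixed point. Hence $S+W\mathbb Z^n=\mathbb R^n$, which gives the bound. ∎

The following is an exact version of the Shapley–Folkman lemma [Starr, 1969] for chords of curves. Its continuous selection is due to Walkup and Wets [1969]. Kane [2015] uses a related topological rounding to construct designs.

**Lemma A.4 (Rounding).** Let $\gamma_1,\dots,\gamma_d$ be continuous curves in $\mathbb R^n$, defined on compact intervals. Put
$$\Gamma_i=\{\gamma_i(a)-\gamma_i(b)\}_{a,b},\qquad K_i=\operatorname{conv}\Gamma_i,\qquad Z=\sum_iK_i.$$
If $K_i\subset\eta Z$ for all $i$ and $n\eta<1$, then $(1-n\eta)Z\subset\sum_i\Gamma_i$.

*Proof.* Fix a small $\theta\in(0,1/2)$. Each $K_i$ is symmetric, so there is a finite set $A_i\subset\Gamma_i$ with $\operatorname{conv}A_i\supset(1-\theta)K_i$. For $z\in(1-\theta)Z$, consider the nonempty polytope
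$$\Bigl\{\mu\ge0:\ \sum_{v\in A_i}\mu_{iv}=1\text{ for all }i,\quad\sum_{i,v}\mu_{iv}v=z\Bigr\}.$$
Its edge directions lie in a finite set independent of $z$. A generic linear cost therefore has a unique minimizer $\mu(z)$ for every $z$, and this minimizer is a vertex. The optimal value is a maximum of finitely many affine functions of $z$, so it is continuous. Compactness and uniqueness now show that $\mu(z)$ is continuous.

A vertex has at most $d+n$ nonzero entries. Hence all but at most $n$ of the blocks $\mu_i$ are point masses.

Put $z_i=\sum_v\mu_{iv}v$, and fix a representation $v=\gamma_i(a)-\gamma_i(b)$ of each $v\in A_i$. If $\mu_{iv}=1-\theta s$ for some $v$ and some $s\in[0,1]$, set
$$g_i=\gamma_i(a+s(b-a))-\gamma_i(b).$$
Otherwise set $g_i=0$. Then $g_i\in\Gamma_i$ is continuous in $z$, and $g_i=z_i$ when $\mu_i$ is a point mass.

In the first case, $g_i-v\in K_i$ and $v-z_i\in2\theta K_i$. In the second, $g_i-z_i\in K_i$. So $g=\sum_ig_i$ satisfies
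$$g(z)-z\in(1+2\theta)n\eta Z.$$
For $y\in(1-\theta-(1+2\theta)n\eta)Z$, the map $z\mapsto y+z-g(z)$ sends $(1-\theta)Z$ into itself. A fixed point gives $y=g(z)\in\sum_i\Gamma_i$. This sum is closed, so we may let $\theta\to0$. ∎

**Lemma A.5.** If $0\le r<\alpha(\ell)$, then $a$ has an inverse $b\in\mathcal A_r$.

*Proof.* Hewitt and Williamson [1957] show that an element of $\mathcal A_0$ is invertible if and only if its Dirichlet series is bounded away from zero on $\operatorname{Re}s\ge0$. Applying this to $(a_nn^r)$, it suffices to bound $|D|$ below on $\operatorname{Re}s\ge-r$.

Suppose $D(s_k)\to0$ there. The real parts of $s_k$ are bounded, because $D\to a_1$ uniformly as $\operatorname{Re}s\to\infty$. Take $r<r'<\alpha(\ell)$. The translates $D(\cdot+i\operatorname{Im}s_k)$ are uniformly bounded and zero-free on $\operatorname{Re}s>-r'$. A subsequence converges locally uniformly to a function that has a zero and tends to $a_1\neq0$ at $+\infty$. This contradicts Hurwitz's theorem. ∎

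## B Proof of Main Results

In B.1 and B.2, put $n=m+1$ and parametrize all curves by $[0,1]$.

### B.1 Proof of Lemma 4.1

*Reduction.* We may assume $u_i(0)=0$ and $f_i(0)=0$. We may also assume that the convex hull of each $u_i$ has positive volume. To arrange this, append to $u_i$ a path of diameter at most $\varepsilon$ whose hull has positive volume, keeping $f_i$ constant on it. This does not decrease $\delta$. The new $\Omega$ is at most the original maximum taken under the weaker constraint $|U(x)-U(x')|\le2n\varepsilon$. By compactness, that maximum tends to the original $\Omega$ as $\varepsilon\to0$.

*Balancing.* For $t\in[0,1]^n$, put
$$K_i=\operatorname{conv}u_i([0,t_i]),\qquad P(\lambda)=\operatorname{vol}_m\Bigl(\sum_i\lambda_iK_i\Bigr).$$
Let $p_0>0$ be the smallest volume of the hull of a whole curve, and define
$$\tau_i(t)=\frac{\partial_iP(\mathbf1)}{\max\{P(\mathbf1),p_0\}}.$$
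These functions satisfy the hypotheses of Lemma A.2. Choose $t$ by that lemma with $\eta=1$.

Euler's identity gives $\sum_i\tau_i\le m<n$, so some $t_i$ equals $1$. Therefore $P(\mathbf1)\ge p_0$ and $\sum_i\tau_i=m$. It follows that $\pi_i=1-\tau_i$ is a probability vector supported on $\{i:t_i=1\}$.

*Independent chords.* The bodies $K_i\times[0,\pi_i]\subset\mathbb R^n$ have volume polynomial $Q(\lambda)=P(\lambda)\sum_i\pi_i\lambda_i$. Apply the weighted AM–GM inequality to the monomials of each factor:
$$Q(\lambda)\ge P(\mathbf1)\prod_i\lambda_i^{\tau_i}\prod_i\lambda_i^{\pi_i}=P(\mathbf1)\prod_i\lambda_i.$$
Let $c_j$ be the coefficient of $\prod_{i\ne j}\lambda_i$ in $P$. Since $n!/n^n\ge e^{-m}$, Lemma A.1 gives $\sum_j\pi_jc_j\ge e^{-m}P(\mathbf1)$. So there is $j$ with
$$t_j=1,\qquad c_j\ge e^{-m}P(\mathbf1).$$

Among the points of each arc $u_i([0,t_i])$, choose a basis $(v_{ik})_k$ of its span with maximal volume. Cramer's rule gives $K_i\subset\sum_k[-v_{ik},v_{ik}]$, a sum of at most $m$ segments. Monotonicity and additivity then bound $c_j$ by a sum of at most $m^m$ terms of the form $2^m|\det|$. Hence there are $s_i\le t_i$, for $i\ne j$, with
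$$\Delta:=\bigl|\det(u_i(s_i))_{i\ne j}\bigr|\ge(2em)^{-m}P(\mathbf1)>0.\tag{2}$$

*Two volume estimates.* Choose $\xi\in\mathbb R^m$ with $\xi\cdot u_i(s_i)=f_i(s_i)$ for $i\ne j$. Put $g_i=f_i-\xi\cdot u_i$ for all $i$. Replacing $f_i$ by $g_i$ leaves $\Omega$ unchanged. Consider the compact set
$$S=\sum_i(u_i,g_i)([0,t_i])\subset\mathbb R^m\times\mathbb R.$$
It projects into $\sum_iK_i$, and its vertical sections have diameter at most $\Omega$. By Fubini's theorem, $\operatorname{vol}_nS\le\Omega P(\mathbf1)$.

Now apply Lemma A.3 to the arcs $[0,s_i]$ for $i\ne j$, together with the arc of curve $j$ between a minimum and a maximum of $g_j$. That arc is available because $t_j=1$. The first $m$ chords have last coordinate zero, so $\operatorname{vol}_nS\ge\Delta\operatorname{osc}g_j$. With (2),
$$2\delta\le\operatorname{osc}g_j\le(2em)^m\,\Omega.\qquad∎$$

### B.2 Proof of Lemma 4.2

Put $\gamma_i=(u_i,f_i)$ and $\eta=d^{-1/2}$, so that $n\eta<1$. For $t\in[0,1]^d$, define $\Gamma_i,K_i,Z$ as in Lemma A.4, using the arcs $\gamma_i|_{[0,t_i]}$. The support function of $K_i$ is $h_i(\xi)=\operatorname{osc}_{[0,t_i]}(\xi\cdot\gamma_i)$. For $\varepsilon>0$, set
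$$\tau_i(t)=\max_{|\xi|=1}\frac{h_i(\xi)}{\varepsilon+\sum_kh_k(\xi)}.$$

We first show $\sum_i\tau_i\le n$, by the standard bound for $\ell_1$ sensitivities. Choose a maximizer $\xi_i$, and choose $v_i\in\Gamma_i$ with $\xi_i\cdot v_i=h_i(\xi_i)$. The space $Y=\{(\xi\cdot v_k)_k:\xi\in\mathbb R^n\}\subset\ell_1^d$ has dimension at most $n$. It has an Auerbach basis $(y^l)$: each $\|y^l\|_1=1$, and the coefficients of any $y\in Y$ are bounded by $\|y\|_1$. Hence
$$|y_i|\le\|y\|_1\sum_l|y_i^l|\qquad(y\in Y).$$
Taking $y=(\xi_i\cdot v_k)_k$ gives $\tau_i\le\sum_l|y_i^l|$. Summing over $i$ proves the claim.

Lemma A.2 now gives $t$ with all $\tau_i\le\eta$ and at most $n/\eta$ coordinates below $1$. Let $\varepsilon\to0$ and pass to a limit point $t$. It still has at most $n/\eta$ coordinates below $1$. It also satisfies $h_i\le\eta\sum_kh_k$, that is, $K_i\subset\eta Z$.

If $t_i=1$, the definition of $\delta$ gives $h_i(\xi',c)\ge2\delta|c|$ for all $(\xi',c)\in\mathbb R^m\times\mathbb R$. Thus $(0,2\delta)\in K_i$. Summing over these indices shows that $(0,2\delta(d-n/\eta))\in Z$. By Lemma A.4,
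$$\bigl(0,\ 2\delta(d-n/\eta)(1-n\eta)\bigr)=\bigl(0,\ 2\delta(\sqrt d-n)^2\bigr)\in\sum_i\Gamma_i.$$
The endpoints of the corresponding chords are the required inputs $x,x'$. ∎

### B.3 Proof of Theorem 4.3

Take $f_j=f$. Since $V$ is a linear space containing the constants, $\delta\ge E(f,V)$. Every function $\Psi\circ U$ has error at least $\Omega/2$. Lemma 4.2 therefore gives the second lower bound.

For the first, apply Lemma 4.1 to $\lfloor d/(m+1)\rfloor$ disjoint groups of $m+1$ coordinates. Concatenate the resulting pairs of inputs, keeping any remaining coordinates equal. The values of $U$ agree, and the target gaps add.

For the upper bound, fix $v\in V$ and put $y=\sum_jv(x_j)$. A single layer outputs $y$ exactly. For deeper shapes, choose $g\in V$ and $z_0\in(-1,1)$ with $g'(z_0)\ne0$. Let one first-layer neuron output $z_0+\varepsilon y$. In each later layer, let one neuron apply
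$$z\mapsto z_0+\frac{g(z)-g(z_0)}{g'(z_0)}.$$
In the last layer, also subtract $z_0$ and divide by $\varepsilon$. The output tends to $y$ uniformly as $\varepsilon\to0$. Finally, $|y-\sum_jf(x_j)|\le d\max_I|f-v|$. ∎

### B.4 Proof of Theorem 4.4

Let $\omega$ be the modulus of continuity of $f$, and put $x_k=-1+kh$. In the variable $y=(x+1)/h$, an element of $V_G$ is $b+g(y)$, where $g=\sum_kc_k\phi(\cdot-k)$. For $s,t\in[0,1)$ and integers $p\le N<G$, commutativity of discrete convolution gives
$$\sum_{j=0}^p\phi(s+j)\,g(N+t-j)=\sum_{j=0}^p\phi(t+j)\,g(N+s-j).$$
Indeed, both sides equal $\sum_{j,j'}c_{N-j-j'}\phi(s+j)\phi(t+j')$.

Suppose $b+g$ has error $\varepsilon$. Every value of $g$ above is then within $\varepsilon+\omega(ph)$ of $f(x_N)-b$. Since $\phi\ge0$,
$$|\Pi(s)-\Pi(t)|\,|f(x_N)-b|\le(\Pi(s)+\Pi(t))(\varepsilon+\omega(ph)).$$
Choose $s,t$ at the extrema of $\Pi$. Uniformly in $b$, we have $\max_N|f(x_N)-b|\ge\frac12\operatorname{osc}f-o(1)$. This proves the lower bound.

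For the upper bound, extend $f$ constantly outside $I$. Let $b$ be the midpoint of its range, and take $c_k=2(f(x_k)-b)/(\max\Pi+\min\Pi)$. Then, uniformly,
$$g(y)=\frac{2\Pi(y)}{\max\Pi+\min\Pi}\,(f(x)-b)+o(1).$$
The fraction differs from $1$ by at most $\rho(\ell)$. ∎

### B.5 Proof of Theorem 4.5

Write $\alpha=\alpha(\ell)$, and let $b$ be the inverse from Lemma A.5.

*Upper bound.* Let $c$ be the sequence of nonconstant Chebyshev coefficients of a smooth $f$. For $0\le r<\alpha$ we have $w=b*c\in\mathcal A_r$. By (1), truncating $w$ at $G$ gives error at most $\|a\|_{(0)}\|w\|_{(r)}G^{-r}$.

*Lower bound.* Put $\beta_G=\sup_{n>G}|b_n|$. Suppose an edge with weights $w$, supported on $[1,G]$, approximates $x$ within $\varepsilon$. By (1), the entries of $e_1-a*w$ are Chebyshev coefficients of the error, so they are bounded by $2\varepsilon$. Since $b-w=b*(e_1-a*w)$,
$$\beta_G\le2\|b\|_{(0)}\,E(x,V_G).\tag{3}$$

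Fix $\gamma>0$ with $\alpha+2\gamma<\bar r$, and let $0<\theta<\min(\gamma,\alpha)$. Then $D$ has a zero in $\operatorname{Re}s>-\alpha-\theta$. Restrict its series to integers whose prime factors are at most $y$. As $y\to\infty$, these restrictions converge to $D$ uniformly on that half-plane. By Hurwitz's theorem, one of them has a zero $s_0$ there. Fix this $y$.

Put $\chi(n)=n^{-s_0}$ on those integers, and $\chi(n)=0$ elsewhere. Then $\chi$ is completely multiplicative, $|\chi(n)|\le n^{\alpha+\theta}$, and $\sum_na_n\chi(n)=0$.

Let $b^G$ be the truncation of $b$ to $[1,G]$, and put $z=e_1-a*b^G=a*(b-b^G)$. Then
$$\sum_nz_n\chi(n)=1,\qquad|z_n|\le\|a\|_{(0)}\beta_G.$$
Set $X=G^{1+3\theta/\gamma}$. The terms with $n>X$ contribute at most
$$\sum_{k\le G}|b_k|k^{\alpha+\theta}\sum_{l>X/G}|a_l|l^{\alpha+\theta}
\le G^{2\theta}\|b\|_{(\alpha-\theta)}\cdot G^{-3\theta}\|a\|_{(\alpha+2\gamma)}=o(1).$$
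At most $(1+\log_2X)^y$ integers $n\le X$ have $\chi(n)\ne0$. Therefore
$$\beta_G\ge G^{-(1+3\theta/\gamma)(\alpha+\theta)-o(1)}.$$
Combine this with (3) and let $\theta\to0$. ∎

### B.6 Proofs for Section 5

*Proposition 5.1.* We use a flat limit, as for radial basis functions [Driscoll and Fornberg, 2002]. The functions $1,\ell\circ T_1,\dots,\ell\circ T_G$ are analytic. They are linearly independent by (1), since $a_1\ne0$. Their Wronskian is thus nonzero at some $z_0\in(-1,1)$.

For each $0\le i\le G$, there is therefore $v_i\in V_G$ with $v_i(z_0+z)=z^i+O(z^{G+1})$. Let hidden neuron $j$ output $z_0+\varepsilon\ell(x_j)$. As $\varepsilon\to0$,
$$\varepsilon^{-i}v_i\bigl(z_0+\varepsilon\ell(x_j)\bigr)\to\ell(x_j)^i$$
uniformly. So the closure of the class contains $\sum_jq(\ell(x_j))$ for every polynomial $q$ of degree at most $G$. The function $f\circ\ell^{-1}$ is analytic on $\ell(I)$, and Bernstein's theorem gives exponentially accurate polynomial approximations to it. ∎

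*Proposition 5.2.* Inequality (3) requires only $\alpha(\ell)>0$. It gives $|b_n|=O(e^{-c(n-1)^\gamma})$. Hence $\tilde D(s)=\sum b_nn^{-s}$ is entire, with $\log|\tilde D(s)|\le C|s|\log|s|$ for large $|s|$.

Smoothness of $\ell$ makes $D$ entire. Since $D\tilde D=1$, the function $\tilde D$ has no zeros. Hadamard's theorem gives $\tilde D(s)=e^{c_1s+c_2}$, and the limit $1/a_1$ at $+\infty$ forces $c_1=0$. Thus $a_n=0$ for all $n\ge2$. ∎

*Proposition 5.3.* By Lemma A.5, the truncations $b^N$ converge to $b$ in $\mathcal A_2$. For large $N$ they have inverses $a^N$, and $a^N\to a$ in $\mathcal A_2$. Since $|T_n'|\le n^2$, the functions $\tilde\ell_N=a_0+\sum_na_n^NT_n$ converge to $\ell$ in $C^1(I)$. By (1),
$$\sum_{n\le N}b_n(\tilde\ell_N\circ T_{nk}-a_0)=T_k.$$
Let $\ell_N=\tilde\ell_N/\max\{1,\max_I|\tilde\ell_N'|\}$, extended constantly outside $I$. The denominator tends to $1$, and it does not change the edge space. ∎

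### B.7 Proof of Corollary 6.1

By Theorem 4.3, it suffices to treat edges. Sigmoid equals $\frac12+\frac12\tanh(t/2)$, so we may replace it by $\tanh(t/2)$. The zero entries hold because $x\in V_G$ in those cases.

*B-splines.* The cubic B-spline has nonzero values $\frac16,\frac23,\frac16$ at the knots and $\frac1{48},\frac{23}{48},\frac{23}{48},\frac1{48}$ at the midpoints. To five decimals, $(\Pi(0),\Pi(\frac12))$ is $(0.91306,\,0.93281)$ for $\tanh t$, and $(0.48779,\,0.49104)$ for $\tanh(t/2)$. These give the stated bounds on $\rho$, and Theorem 4.4 applies.

*Chebyshev polynomials.* We use two tests, for $0\le r_-<r_+<\bar r$.

1. If $\sum_{n\ge2}|a_n/a_1|n^{r_-}<1$, then $\alpha>r_-$. This is the triangle inequality together with continuity in the exponent.
2. Suppose also that $\sum_{n\ge1}(a_n/a_1)\chi(n)n^{r_+}<0$ for a completely multiplicative $\chi$ with values $\pm1$. Then $\alpha<r_+$.

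For the second test, the sum is positive at exponent $r_-$, so it vanishes at some $r\in(r_-,r_+)$. Thus a nonzero multiplicative functional on $\mathcal A_r$ annihilates $a$. Lemma A.5 gives $\alpha\le r$.

For $\ell(t)=\tanh(\kappa t)$, use
$$\tanh z=\sum_{j\ge0}\frac{2z}{z^2+(j+\frac12)^2\pi^2}$$
and expand each term at $z=\kappa\cos\theta$ as a geometric series. The even coefficients vanish. For odd $n$,
$$a_n=(-1)^{(n-1)/2}\,\frac4\kappa\sum_{j\ge0}\frac{q_j^n}{\sqrt{1+b_j^2}},\qquad b_j=\frac{(j+\frac12)\pi}\kappa,\quad q_j=\sqrt{1+b_j^2}-b_j.$$
In particular, $|a_{n+2}|\le q_0^2|a_n|$ and $\bar r=\infty$. Put $H(r)=\sum_{n=3,5,7}|a_n/a_1|n^r$. Evaluating the series gives the following rounded values and bounds.

| | $\kappa=1$ | $\kappa=1/2$ |
|---|---|---|
| $\lvert a_3/a_1\rvert$ | $6.683\cdot10^{-2}$ | $1.961\cdot10^{-2}$ |
| $\lvert a_5/a_1\rvert$ | $5.565\cdot10^{-3}$ | $4.663\cdot10^{-4}$ |
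| $\lvert a_7/a_1\rvert$ | $4.712\cdot10^{-4}$ | $1.123\cdot10^{-5}$ |
| $q_0^2$ | $<0.085$ | $<0.025$ |
| $r_-,\ r_+$ | $2.20,\ 2.23$ | $3.44,\ 3.46$ |
| $H(r_-),\ H(r_+)$ | $0.975,\ 1.012$ | $0.986,\ 1.009$ |
| $\sum_{n\ge9}\lvert a_n/a_1\rvert n^{r_+}$ | $<0.007$ | $<0.001$ |

Both tests apply, with $\chi(p)=-\operatorname{sign}a_p$ for $p=3,5,7$ and $\chi(p)=1$ for the other primes.

For ReLU, $a_1=\frac12$, the other odd coefficients vanish, and
$$\frac{a_{2k}}{a_1}=\frac4\pi\,\frac{(-1)^{k+1}}{4k^2-1}.$$
So $\bar r=1$, and
$$\sum_{n\ge2}|a_n/a_1|n^r=\frac4\pi\sum_{i\ge1}2^{r-2i}\zeta(2i-r).$$
This is below $0.95$ at $r=0.3$ and above $1.34$ at $r=0.5$. Take $\chi(2)=-1$ and $\chi(p)=1$ for odd primes. Every nonzero term with $n\ge2$ and $8\nmid n$ is then negative. At $r=0.5$, the terms with $8\mid n$ have absolute sum at most
$$\frac4\pi\cdot\frac{64}{63}\cdot8^{-3/2}\zeta(3/2)<0.15.$$
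The twisted sum is therefore below $1-1.34+0.30<0$. Both tests apply again, and Theorem 4.5 completes the proof. ∎

## C Limitations and Future Work

The lower bounds concern additive targets in the uniform norm. We do not prove mean-square analogues. The model omits the input LayerNorm used in the experiments of Li et al. An extra branch on each edge, such as SiLU, is covered by Theorem 4.3, but it changes the edge errors.

For $m<d\le(m+1)^2$, our constant is very small, and we do not know whether it can be made polynomial in $m$. The scaling laws are asymptotic in $G$, so they do not conflict with good results on small grids. Proposition 5.1 uses unbounded weights, and the best rate under a prescribed Lipschitz complexity remains open.
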